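# A descent subgradient method for non-Lipschitz optimization, with a sharp complexity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descent subgradient method of Maleknia and Soleimani-damaneh has Clarke stationary accumulation points when the objective is locally Lipschitz and weakly upper semismooth. We remove the Lipschitz hypothesis. Once subgradients are clipped, the deterministic method yields Clarke stationarity at every accumulation point where the objective is directionally Lipschitz. With an additional sampling step of polynomial cost, almost surely no accumulation point admits a Lipschitz vector field of descent. The analysis of this step needs only continuity of the objective. As a consequence, we obtain Clarke stationarity for the spectral abscissa of a generic matrix family at nonderogatory eigenvalues of any multiplicity. For $\alpha$-Hölder objectives, approximate stationarity against $\gamma$-Hölder fields costs polynomially many evaluations if $\alpha+\gamma>1$, and exponentially many in the dimension if $\alpha+\gamma\le1$.

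**AMS classification:** 65K05, 90C26, 49J52, 90C60

## 1. Introduction

The subject of this paper is the problem
$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is continuous and bounded below, and need not be locally Lipschitz. Such objectives occur in sparse estimation with $\ell_p$ penalties, $0<p<1$. They also occur in stabilization, where one minimizes the spectral abscissa, that is, the largest real part of an eigenvalue. We first recall what is known with and without Lipschitz continuity.

### 1.1 Literature review

Goldstein [16] obtained descent directions from the subgradients in a small ball. Maleknia and Soleimani-damaneh [22] collect such subgradients by a variant of Mifflin's line search [25]. Their main result [22, Theorem 5.1] assumes that $f$ is locally Lipschitz and weakly upper semismooth, with a bounded initial level set. It concludes that all accumulation points are Clarke stationary. The extensions [23, 24] and the related deterministic methods [15, 18] keep the Lipschitz hypothesis. In that setting, randomized methods find approximate Goldstein stationary points at polynomial cost [32, 8], whereas deterministic methods need exponentially many queries in the dimension [19, 11].

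Burke, Lewis and Overton [5] asked whether the convergence theory of gradient sampling extends to non-Lipschitz functions. The closest result we know is due to Burke and Lin [6]. It treats directionally Lipschitz functions that are smooth on an open set of full measure. It leaves open the possibility of convergence to a nonstationary point at which the Clarke subdifferential is empty or the steepest descent direction is degenerate. Moreover, the spectral abscissa is not directionally Lipschitz at an active Jordan block of size three or more. The survey [4, Section 3.3] singles out this case as a challenge; see also [21].

Averaging is a classical way to handle non-Lipschitz functions [14], and Gaussian averages can be minimized from function values [26]. The difficulty is to say what stationarity of the average means for $f$. Methods that probe a dense set of points or directions have strong asymptotic properties [29, 30, 17]. Density arguments, however, give no bound that is polynomial in $n$.

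### 1.2 The proposed method

We make two changes to the method of [22]. Subgradients are clipped before they enter the quadratic subproblem, and each outer iteration begins with a *valley step*, which follows the gradient of a Gaussian average. We measure stationarity against vector fields instead of fixed directions. Our results are as follows.

1. Clipping alone gives Clarke stationarity at every accumulation point where $f$ is directionally Lipschitz. This holds deterministically, with arbitrary subgradients, and without the exceptional cases of [6] (Theorem 5.1(i)).
2. With the valley step, almost surely no accumulation point has a Lipschitz descent field. We also bound the expected number of iterates that are not approximately stationary (Theorem 5.1(ii), (iii)). This part needs no differentiability, semismoothness or semialgebraicity (Remark 2).
3. For $\alpha$-Hölder objectives and $\gamma$-Hölder fields, polynomial cost is possible exactly when $\alpha+\gamma>1$ (Theorems 4.2 and 4.3).
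4. For $\ell_p$ penalties and the spectral abscissa, under the usual constraint qualifications, the conclusion of item 2 implies Clarke stationarity (Section 6).

Several tools are borrowed. The line search and the null step estimate follow [25, 22]. Testing stationarity by deformations is familiar from critical point theory [10]. Our key estimate, Lemma 3.2, adapts the commutator lemma of DiPerna and Lions [12] and the summation behind Young's integral [31]. The lower bound adapts the hidden channel construction of Kornowski and Shamir [20].

### 1.3 Outline

Section 2 introduces the notions of stationarity. Section 3 analyzes the line search and the valley step. Section 4 contains the complexity bounds, and Section 5 the convergence theorem. Section 6 gives applications, and Section 7 closes the paper.

## 2. Preliminaries

We write $\mathcal B(x,r)$ and $\bar{\mathcal B}(x,r)$ for open and closed Euclidean balls. For a starting point $x_0$, put $\Delta:=f(x_0)-\inf f$. Standard facts of variational analysis are taken from [28].

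The regular subdifferential $\hat\partial f(y)$ consists of all $\xi$ with $f(z)\ge f(y)+\xi^T(z-y)+o(\|z-y\|)$. Hence, for a curve $y(t)=y+tv+o(t)$,
$$f(y(t))\le f(y)+bt\ \text{ for small }t>0\quad\Longrightarrow\quad \xi^Tv\le b\ \text{ for all }\xi\in\hat\partial f(y). \tag{2}$$

Let $\mathcal T(x)$ and $\mathcal N(x)$ be the Clarke tangent and normal cones to $\operatorname{epi}f$ at $(x,f(x))$. They are closed, convex and polar to each other, and $\{0\}\ne\mathcal N(x)\subset\mathbb R^n\times(-\infty,0]$. Put
$$\partial f(x):=\{\xi:(\xi,-1)\in\mathcal N(x)\},\qquad \partial^\infty f(x):=\{\xi:(\xi,0)\in\mathcal N(x)\}.$$
Then $\hat\partial f(x)\subset\partial f(x)$, and $x$ is *Clarke stationary* if $0\in\partial f(x)$. The set $\partial f(x)$ may be empty or unbounded. We therefore fix $M\ge1$ and work with the nonempty bounded set of *clipped subgradients*
$$\mathcal Cf(x):=\Big\{\frac{\xi}{\max\{1,\|\xi\|/M\}}:\xi\in\partial f(x)\Big\}\cup\{\xi\in\partial^\infty f(x):\|\xi\|=M\}.$$
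The user may supply any one of its elements.

The function $f$ is *directionally Lipschitz* at $x$ if, for some $d$,
$$\limsup_{y\to x,\ d'\to d,\ t\downarrow0}\frac{f(y+td')-f(y)}{t}<\infty .$$

**Lemma 2.1.** *Let $f$ be directionally Lipschitz at $x$, with $0\notin\partial f(x)$. Then there are $c,r>0$ and $d$ with $\|d\|\le1$ such that $\xi^Td\le-c$ for all $y\in\mathcal B(x,r)$ and $\xi\in\partial f(y)\cup\mathcal Cf(y)$.*

*Proof.* Let $E=\operatorname{epi}f$ and $e=(x,f(x))$. By a theorem of Rockafellar [27], $v\in\operatorname{int}\mathcal T(x)$ if and only if there is $\eta>0$ such that $e'+tv'\in E$ for all $e'\in E\cap\mathcal B(e,\eta)$, $v'\in\mathcal B(v,\eta)$ and $t\in[0,\eta)$. The directional Lipschitz property supplies such a vector. So the interior of $\mathcal T(x)$ is nonempty, and hence dense in $\mathcal T(x)$.

As $(0,-1)\notin\mathcal N(x)$, this interior contains some $v=(d,-b)$ with $b>0$ and $\|d\|\le1$. Take the corresponding $\eta$. By continuity of $f$, we have $\mathcal B(v,\eta)\subset\mathcal T(y)$ for $y$ near $x$. Thus
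$$\xi^Td+\lambda b\le-\eta\|\xi\|\quad\text{for all }(\xi,-\lambda)\in\mathcal N(y).$$
Subgradients therefore satisfy $\xi^Td\le-b$, and clipped subgradients of norm $M$ satisfy $\xi^Td\le-\eta$. Take $c=\min\{b,\eta\}$. ∎

Fixed directions do not suffice for other functions, which leads to our central definition.

**Definition 2.2.** Let $c>0$, $r\in(0,1]$, $K\ge0$ and $\gamma\in(0,1]$. A *$(c,r,K,\gamma)$-descent field at $x$* is a map $V:\mathcal B(x,r)\to\mathbb R^n$ such that, for all $y,z\in\mathcal B(x,r)$ and $\xi\in\hat\partial f(y)$,
$$\|V(y)\|\le1,\qquad\|V(y)-V(z)\|\le K\|y-z\|^\gamma,\qquad \xi^TV(y)\le-c. \tag{3}$$
The point $x$ is *$(c,r,K,\gamma)$-stationary* if no such field exists. It is *$\gamma$-stationary* if this holds for all $c,r,K$.

For locally Lipschitz $f$ and $K=0$, the first notion says that the Goldstein $r$-subdifferential contains a vector of norm less than $c$. Allowing $K>0$ makes the requirement stronger.

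The cone $\mathcal N(x)$ is the closed convex hull of the limits of vectors $\lambda_i(\xi_i,-1)$ with $\lambda_i>0$, $\xi_i\in\hat\partial f(y_i)$ and $y_i\to x$ [28, Theorem 8.9]. Hence (3) implies $(V(x),-c)\in\mathcal T(x)$, so Clarke stationary points are $\gamma$-stationary. Lemma 2.1 gives the converse wherever $f$ is directionally Lipschitz.

To see why fields are needed, consider
$$f(x)=x_1+|x_2-x_1^2|^{1/2} \tag{4}$$
near the origin. In every ball around the origin, the gradients are unbounded in both senses along two independent directions. Their convex hull is $\mathbb R^2$, so Goldstein's test is passed at every radius. Yet $f$ decreases at unit rate along the flow of $-(1,2x_1)$. By (2), the origin is neither $1$-stationary nor Clarke stationary.

## 3. In quest of a descent step

### 3.1 Descent along a line

Fix $0<\beta_1<\beta_2<1$. Given $x$, $g\ne0$ and $\bar t>0$, put
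$$d:=-g/\|g\|,\qquad\psi(t):=f(x+td)-f(x)+\beta_1t\|g\|.$$
We seek one of two outcomes:
$$\begin{aligned}&I=1:&& s=x+td\ \text{ with }t\ge\bar t\text{ and }\psi(t)\le0;\\ &I=0:&& s\text{ is a clipped subgradient with }s^Td\ge-\beta_2\|g\|.\end{aligned} \tag{5}$$

> **Algorithm 1:** $(s,I)=\mathtt{LS}(x,g,\bar t)$
>
> 1. If $\psi(\bar t)\le0$, return $(x+td,1)$ for any $t\ge\bar t$ with $\psi(t)\le0$. Otherwise set $t^l:=0$, $t^u:=\bar t$.
> 2. Compute $s\in\mathcal Cf(x+t^ud)$. If $s^Td\ge-\beta_2\|g\|$, return $(s,0)$.
> 3. Let $t:=(t^l+t^u)/2$. Set $t^l:=t$ if $\psi(t)\le0$, and $t^u:=t$ otherwise. Go to Step 2.

Termination requires a semismoothness hypothesis, in which infinite limits are allowed.

**Assumption 1.** Let $z,d\in\mathbb R^n$ and $\tau_i\downarrow0$. If $\xi_i\in\partial f(z+\tau_id)$, then
$$\limsup_i\xi_i^Td\ge\liminf_i\frac{f(z+\tau_id)-f(z)}{\tau_i}.$$
If $\xi_i\in\partial^\infty f(z+\tau_id)$ are unit vectors, then $\limsup_i\xi_i^Td\ge0$.

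For locally Lipschitz $f$, the second condition is void and the first is the assumption of [22]. Every continuous semialgebraic function satisfies Assumption 1 (Appendix A).

**Theorem 3.1.** *Under Assumption 1, Algorithm 1 is finite.*

*Proof.* Suppose not. The intervals $[t_i^l,t_i^u]$ shrink to a point $t^*$, and $\psi(t^*)\le0<\psi(t_i^u)$. Put $z=x+t^*d$ and $\tau_i=t_i^u-t^*>0$. Then
$$\frac{f(z+\tau_id)-f(z)}{\tau_i}>-\beta_1\|g\|.$$
Pass to a subsequence on which all $s_i$ come from subgradients $\xi_i$, or all lie in $\partial^\infty f$. In the first case, Assumption 1 gives $\xi_i^Td\ge-\beta_2\|g\|$ for some $i$. This inequality survives multiplication of $\xi_i$ by a number in $(0,1]$. In the second case, $\limsup s_i^Td\ge0$. In both cases Step 2 returns, a contradiction. ∎

### 3.2 Descent along a curved valley

A *modulus* is a nondecreasing subadditive function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. It satisfies $\omega(\lambda t)\le(1+\lambda)\omega(t)$ for $\lambda\ge0$. A function $h$ *has modulus $\omega$* if $|h(y)-h(z)|\le\omega(\|y-z\|)$. Since balls are convex,
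$$\omega_x(t):=\sup\{|f(y)-f(z)|:y,z\in\bar{\mathcal B}(x,1),\ \|y-z\|\le t\}$$
is a modulus.

Let $u$ be a centered Gaussian vector whose covariance is $1/n$ times the identity. Then $\mathbb E\|u\|^2=1$ and $\mathbb E\|u\|^4\le3$. For a bounded function $h$ on $\mathbb R^n$ with modulus $\omega$, put $h_\sigma(y):=\mathbb E\,h(y+\sigma u)$. With $D:=h(y+\sigma u)-h(y)$, differentiation of the density gives
$$\nabla h_\sigma(y)=\frac n\sigma\mathbb E[Du],\qquad\nabla^2h_\sigma(y)=\frac n{\sigma^2}\mathbb E[D(nuu^T-\mathrm{Id})].$$
As $|D|\le(1+\|u\|)\omega(\sigma)$, the Cauchy–Schwarz inequality yields
$$|h_\sigma-h|\le2\omega(\sigma),\quad\|\nabla h_\sigma\|\le\frac{2\sqrt n\,\omega(\sigma)}\sigma,\quad\|\nabla^2h_\sigma\|\le\frac{3n\,\omega(\sigma)}{\sigma^2},\quad\mathbb E\|Du\|^2\le9\omega(\sigma)^2. \tag{6}$$

We call $(\omega,\gamma)$ *admissible*, with error function $e$, if $\omega$ is a modulus and one of the following holds.

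- **(A)** $\gamma=1$. Here $e(\sigma):=6n\,\omega(\sigma)$.
- **(B)** $\omega(t)\le Ht^\alpha$ for $t\le1$, where $\alpha\in(0,1]$ and $\kappa:=\alpha+\gamma-1>0$. Here $e(\sigma):=6\sqrt n\,H\sigma^\kappa/\kappa$.

In both cases $e$ is nondecreasing and $e(0+)=0$. The gradient of $h_\sigma$ may blow up as $\sigma\downarrow0$. The next lemma shows that its component along a descent field is nevertheless controlled.

**Lemma 3.2.** *Let $(\omega,\gamma)$ be admissible. On $\mathbb R^n$, let $h$ be bounded with modulus $\omega$, let $b$ be bounded and Lipschitz, and let $V$ be a bounded field with $\|V(y)-V(z)\|\le K\|y-z\|^\gamma$. Suppose that $\xi^TV(y)\le b(y)$ for all $y$ and all $\xi\in\hat\partial h(y)$. Then*
$$V(x)^T\nabla h_\sigma(x)\le b_\sigma(x)+Ke(\sigma)\qquad\text{for all }x\in\mathbb R^n,\ \sigma\in(0,1]. \tag{7}$$

*Proof.* We first prove (7) when $h$ is also Lipschitz, assuming only that $V^T\nabla h\le b$ almost everywhere. In that case
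$$V(x)^T\nabla h_\sigma(x)\le b_\sigma(x)+\mathbb E\big[W(u)^T\nabla h(x+\sigma u)\big],\qquad W(u):=V(x)-V(x+\sigma u). \tag{8}$$

In case (A), put $D=h(x+\sigma u)-h(x)$. Gaussian integration by parts turns the last term of (8) into
$$\sigma^{-1}\mathbb E\big[D\,(nu^TW-\operatorname{div}W)\big].$$
We have $\|W\|\le K\sigma\|u\|$ and $|\operatorname{div}W|\le nK\sigma$. So this term is at most
$$nK\omega(\sigma)\,\mathbb E\big[(1+\|u\|)(1+\|u\|^2)\big]\le6nK\omega(\sigma).$$

In case (B), put $\sigma_j=2^{-j/2}\sigma$ and $m_j=\sup_x(V^T\nabla h_{\sigma_j}-b_{\sigma_j})(x)$. By (8), $m_j\le K\sigma_j^\gamma\operatorname{Lip}(h)$, so $\limsup m_j\le0$. With $s=\sigma_{j+1}$, we have $h_{\sigma_j}=(h_s)_s$ and $b_{\sigma_j}=(b_s)_s$. Apply (8) at scale $s$ to $h_s$ and $b_s+m_{j+1}$. Using (6) and $\mathbb E\|u\|^\gamma\le1$, we get
$$m_j\le m_{j+1}+Ks^\gamma\sup\|\nabla h_s\|\le m_{j+1}+2\sqrt n\,HK\sigma_{j+1}^\kappa .$$
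Summation gives $m_0\le2\sqrt nHK\sigma^\kappa/(2^{\kappa/2}-1)$. This is at most $Ke(\sigma)$, because $2^{\kappa/2}-1\ge\kappa/3$.

Neither bound involves $\operatorname{Lip}(h)$. For general $h$, consider the Moreau envelope
$$h^\lambda(y):=\min_z\Big\{h(z)+\frac{\|y-z\|^2}{2\lambda}\Big\}.$$
For a minimizer $z$, the distance $t=\|y-z\|$ satisfies $t\le2\sqrt{\lambda\sup|h|}$ and $t^2/\lambda\le2\omega(t)$. Hence $h^\lambda$ is Lipschitz and converges uniformly to $h$ as $\lambda\downarrow0$. It has modulus $\omega$, being an infimum of translates of $h$ plus constants.

At a point of differentiability, $\nabla h^\lambda(y)=(y-z)/\lambda\in\hat\partial h(z)$. Therefore
$$V(y)^T\nabla h^\lambda(y)\le b(z)+Kt^{1+\gamma}/\lambda\le b(y)+t\operatorname{Lip}(b)+2K\omega(t)t^{\gamma-1},$$
where the last term is read as $0$ if $t=0$. By admissibility, the right side is at most $b(y)+\eta_\lambda$, with constants $\eta_\lambda\to0$. Apply the first part to $h^\lambda$ and $b+\eta_\lambda$, and let $\lambda\downarrow0$. Uniform convergence gives $\nabla(h^\lambda)_\sigma\to\nabla h_\sigma$, and (7) follows. ∎

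The valley step is normalized gradient descent on a Gaussian average, with the gradient estimator of [26]. It needs no knowledge of a field or of a modulus.

> **Algorithm 2:** $z=\mathtt{VS}(x,\sigma)$, where $\sigma\in(0,1]$
>
> 1. Let $h:=f\circ\Pi$, where $\Pi$ is the projection onto $\bar{\mathcal B}(x,1)$. Set $T:=\lceil n/\sigma^2\rceil$, $N:=\lceil n^2/\sigma^2\rceil$ and $y_0:=x$.
> 2. For $k=0,\dots,T-1$, draw fresh independent copies $u_1,\dots,u_N$ of $u$, and set
> $$G_k:=\frac n{\sigma N}\sum_{i=1}^N\big(h(y_k+\sigma u_i)-h(y_k)\big)u_i,\qquad y_{k+1}:=y_k-\frac{G_k}{T\|G_k\|}.$$
> If $G_k=0$, set $y_{k+1}:=y_k$.
> 3. Return the first point of least value of $f$ among $y_0,\dots,y_T$.

The algorithm uses $T(N+1)+1\le7n^3\sigma^{-4}$ function values, and always $f(z)\le f(x)$.

**Theorem 3.3.** *Let $(\omega,\gamma)$ be admissible with $\omega\ge\omega_x$, and suppose that there is a $(c,r,K,\gamma)$-descent field at $x$. If*
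$$\sigma\le\frac r4,\qquad\omega(\sigma)\le\frac{cr}{1000},\qquad\Big(K+\frac1r\Big)e(\sigma)\le\frac c8, \tag{9}$$
*then $f(\mathtt{VS}(x,\sigma))\le f(x)-cr/64$ with probability at least $1/2$.*

*Proof.* The function $h$ is bounded, has modulus $\omega$, and equals $f$ on $\bar{\mathcal B}(x,1)$. Let $V$ be the field and put $\chi(y)=\max\{0,1-\|y-x\|/r\}$. Extended by zero, $\chi V$ has norm at most $1$ and $\gamma$-Hölder constant at most $K+r^{-\gamma}\le K+1/r$.

Apply Lemma 3.2 to $\chi V$ and $b=-c\chi$. On $\bar{\mathcal B}(x,r/2)$ we have $\chi_\sigma\ge1/2-\sigma/r\ge1/4$. Thus
$$\|\nabla h_\sigma\|\ge-\chi V^T\nabla h_\sigma\ge\frac c4-\frac c8=\frac c8\qquad\text{on }\bar{\mathcal B}(x,r/2). \tag{10}$$

Put $\tau=1/T\le\sigma^2/n$ and $E_k=\|G_k-\nabla h_\sigma(y_k)\|$. Given $y_k$, the vector $G_k$ is an average of $N$ independent unbiased estimates. So (6) gives $\mathbb EE_k\le3\omega(\sigma)$. The Hessian bound in (6) gives
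$$h_\sigma(y_{k+1})\le h_\sigma(y_k)-\tau\|\nabla h_\sigma(y_k)\|+2\tau E_k+\tfrac32\tau\omega(\sigma). \tag{11}$$
This also holds when $G_k=0$.

Let $j=\lfloor r/(2\tau)\rfloor$. As $\tau\le r/4$, we have $r/4\le j\tau\le r/2$, so $y_0,\dots,y_j\in\bar{\mathcal B}(x,r/2)$. By Markov's inequality, $j^{-1}\sum_{k<j}E_k\le6\omega(\sigma)$ with probability at least $1/2$. On this event, (6), (10) and (11) give
$$f(y_j)-f(x)\le4\omega(\sigma)-\frac{j\tau c}8+\frac{27}2j\tau\,\omega(\sigma)\le-\frac{cr}{32}+11\omega(\sigma)\le-\frac{cr}{64}.\qquad∎$$

## 4. Computation of approximate stationary points

### 4.1 Stationarity against directions

Algorithm 3 is the inner loop of [22] with clipped subgradients.

> **Algorithm 3:** $\mathtt{DG}(x,\varepsilon,\delta,\bar t)$, where $0<\bar t<\varepsilon<1$ and $\delta>0$
>
> 1. Compute $s\in\mathcal Cf(x)$ and set $\mathcal G:=\{s\}$.
> 2. Let $g$ be the least norm element of $\operatorname{conv}\mathcal G$. If $\|g\|\le\delta$, return $x$.
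> 3. Let $(s,I):=\mathtt{LS}(x,g,\bar t)$. If $I=1$, set $x:=s$ and go to Step 1. Otherwise add $s$ to $\mathcal G$ and go to Step 2.

At Step 2, the set $\mathcal G$ always consists of clipped subgradients at points of $\mathcal B(x,\varepsilon)$.

**Theorem 4.1.** *Suppose that Assumption 1 holds and $f(x)\le f(x_0)$. Then Algorithm 3 stops after at most*
$$\Big(1+\frac{\Delta}{\beta_1\bar t\delta}\Big)\frac{4M^2}{(1-\beta_2)^2\delta^2}$$
*line searches, each of which is finite.*

*Proof.* Each search is finite by Theorem 3.1. A step with $I=1$ lowers $f$ by at least $\beta_1\bar t\delta$, so at most $1+\Delta/(\beta_1\bar t\delta)$ points are visited.

After a step with $I=0$, we have $s^Tg\le\beta_2\|g\|^2$ and $\|s-g\|\le2M$. For every $\theta\in[0,1]$, the next least norm element therefore satisfies
$$\|g^+\|^2\le\|g+\theta(s-g)\|^2\le\|g\|^2-2\theta(1-\beta_2)\|g\|^2+4\theta^2M^2 .$$
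Choose $\theta=(1-\beta_2)\|g\|^2/(4M^2)$ and put $\mu=(1-\beta_2)^2/(4M^2)$. Then $\|g^+\|^2\le\|g\|^2-\mu\|g\|^4$, so $\|g^+\|^{-2}\ge\|g\|^{-2}+\mu$. Initially $\|g\|^{-2}\ge M^{-2}\ge\mu$. Hence a $j$-th search at the same point requires $j\mu<\delta^{-2}$. ∎

### 4.2 Stationarity against fields

Put $\bar\omega(t):=\sup\{\omega_x(t):f(x)\le f(x_0)\}$. This is a modulus if $f$ is uniformly continuous, or if the initial level set is bounded.

**Theorem 4.2.** *Let $(\bar\omega,\gamma)$ be admissible, let $\sigma$ satisfy (9) for $\bar\omega$, and let $p\in(0,1)$. Put $Q=1+\lfloor64\Delta/(cr)\rfloor$. With at most*
$$7n^3\sigma^{-4}\,Q\,\lceil\log_2(Q/p)\rceil$$
*function values, one can compute a point that is $(c,r,K,\gamma)$-stationary with probability at least $1-p$. In case (B) one may take*
$$\sigma=\min\Big\{\frac r4,\ \Big(\frac{cr}{1000H}\Big)^{1/\alpha},\ \Big(\frac{\kappa c}{48\sqrt n\,H(K+1/r)}\Big)^{1/\kappa}\Big\}. \tag{12}$$
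*Thus, for fixed $\alpha,\gamma$ with $\alpha+\gamma>1$, the cost is polynomial in $n,H,K,\Delta,1/c,1/r$ and $\log(1/p)$.*

*Proof.* Start at $x_0$ and call $\mathtt{VS}(\cdot,\sigma)$ repeatedly. Move to its output only if $f$ drops by at least $cr/64$. Stop after $m=\lceil\log_2(Q/p)\rceil$ consecutive calls without a move.

At most $Q$ points are visited, with at most $m$ calls at each. By Theorem 3.3, the conditional probability of stopping at a visited point that has a $(c,r,K,\gamma)$-descent field is at most $2^{-m}$. A union bound proves the first claim. In case (B), substitution shows that (12) implies (9). ∎

The condition $\alpha+\gamma>1$ cannot be weakened by any method, even one that also uses subgradients.

**Theorem 4.3.** *Let $n\ge2$ and let $\alpha,\gamma>0$ satisfy $\alpha+\gamma\le1$. Consider a randomized algorithm that outputs a point after at most $T$ queries, where a query at $y$ returns $f(y)$ and a nonzero element of $\mathcal N(y)$. There is a function $f$ with*
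$$f(0)-\inf f=16,\qquad|f(y)-f(z)|\le112\|y-z\|^\alpha\quad\text{for }\|y-z\|\le1,$$
*and a valid oracle, for which the output is $(\alpha/18,\,1/5,\,9,\,\gamma)$-stationary with probability at most $(T+1)\exp(-n/32)$.*

*Proof.* Let $w$ be a unit vector. For $y\ne0$ write $s=\|y\|$, $\theta=y/s$ and $\tau=w^T\theta$. Define
$$\rho(s)=s^\alpha+s,\qquad\varphi(\tau)=1-16\max\{0,\tau-\tfrac14\}^2,\qquad U(\theta)=-\varphi(\tau)\theta+w-\tau\theta,$$
$$F(y)=\rho(s)\varphi(\tau),\qquad f_w=\max\{F,-16\},\qquad V(y)=\tfrac19\min\{s,1\}^\gamma\,U(\theta),$$
with $F(0)=0$ and $V(0)=0$. Then $f_w(0)-\inf f_w=16$, and $F$ is $C^1$ away from the origin.

We first check the Hölder bounds. Let $\Phi$ be bounded by $B$ and $L$-Lipschitz on the unit sphere. Let $R(s)$ be $s^a$ or $\min\{s,1\}^a$, where $0<a\le1$. The directions of two nonzero points $y,z$ at distance $t$ differ by at most $2\min\{1,t/\|y\|\}\le2(t/\|y\|)^a$. Hence $R(s)\Phi(\theta)$ is $a$-Hölder with constant $B+2L$.

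For $\varphi$ we may take $(B,L)=(8,24)$, which gives $|f_w(y)-f_w(z)|\le56(t^\alpha+t)$. For $U/9$ we may take $(B,L)=(1,34/9)$. So $\|V\|\le1$, and $V$ is $\gamma$-Hölder with constant $9$.

Next, for $y\ne0$ we have $\nabla F=\rho'\varphi\,\theta+(\rho/s)\varphi'\,(w-\tau\theta)$. As $\rho'\ge\alpha\rho/s$ and $\varphi'\le0$,
$$\nabla F^TU\le-\alpha\frac\rho s\big(\varphi^2+|\varphi'|(1-\tau^2)\big).$$
The bracket is at least $1/2$. Indeed, $|\varphi|\ge3/4$ outside $[3/8,5/8]$, and $|\varphi'|(1-\tau^2)\ge2$ on that interval. Since $\alpha+\gamma\le1$, we also have $(\rho/s)\min\{s,1\}^\gamma\ge1$. Therefore $\nabla F^TV\le-\alpha/18$ away from the origin. At the origin $\hat\partial F(0)=\emptyset$, because $F(tw)/t\to-\infty$ as $t\downarrow0$.

The function $q(y)=w^Ty-\|y\|/4$ is $5/4$-Lipschitz. If $F(y)\le-16$, then $\tau>1/2$ and $s\ge1$, so $q(y)>1/4$. Thus, whenever $q(x)\le0$, we have $f_w=F$ on $\mathcal B(x,1/5)$, and $V$ is an $(\alpha/18,1/5,9,\gamma)$-descent field at $x$.

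At points with $q(y)\le0$, the oracle can answer independently of $w$. For $y\ne0$, it returns $\rho(s)$ and $(\rho'(s)\theta,-1)$. At the origin, it returns $0$ and $(e_1,0)$. The latter answer is valid: since $\rho'(0+)=\infty$, the convex cone $\mathcal N(0)$ contains $(\theta,0)$ for every unit $\theta$ with $w^T\theta<1/4$, and so it contains $\mathbb R^n\times\{0\}$.

Run the algorithm with these answers, and draw $w$ uniformly from the sphere, independently of the run. For fixed $y$, the spherical cap bound [2, Lemma 2.2] gives $\mathbb P(q(y)>0)\le\exp(-n/32)$. So, outside an event of probability at most $(T+1)\exp(-n/32)$, all queries and the output satisfy $q\le0$. The run then coincides with the run on $f_w$, and its output is not stationary. Averaging over $w$ produces the required function. ∎

Randomization in Theorem 4.2 is also necessary for polynomial cost, already for Lipschitz $f$ and $K=0$ [19, 11].

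## 5. Computation of a Clarke stationary point

We now combine the two steps and drive the tolerances to zero.

> **Algorithm 4.** Choose $x_0$, $\delta_\nu\downarrow0$, $\varepsilon_\nu\downarrow0$ and $\bar t_\nu$ with $0<\bar t_\nu<\varepsilon_\nu<1$. For $\nu=0,1,\dots$:
>
> 1. Set $z_\nu:=\mathtt{VS}(x_\nu,1/(\nu+1))$.
> 2. Set $x_{\nu+1}:=\mathtt{DG}(z_\nu,\varepsilon_\nu,\delta_\nu,\bar t_\nu)$.

In probabilistic statements, the user's choices are assumed to be measurable functions of the past. Our main theorem is the following.

**Theorem 5.1.** *Let $f$ be continuous and bounded below, and let Assumption 1 hold. Then Algorithm 4 is well defined, $f(x_\nu)$ is nonincreasing, and the following statements hold.*

*(i) For every outcome of the samples, each accumulation point of $\{x_\nu\}$ at which $f$ is directionally Lipschitz is Clarke stationary. The same holds for the deterministic method with $z_\nu:=x_\nu$.*

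*(ii) Almost surely, every accumulation point is $1$-stationary. If $f$ is locally $\alpha$-Hölder, then almost surely every accumulation point is $\gamma$-stationary for all $\gamma\in(1-\alpha,1]$.*

*(iii) Let $(\bar\omega,\gamma)$ be admissible, and let $c,r,K,\sigma$ satisfy (9) for $\bar\omega$. Then*
$$\mathbb E\,\#\{\nu:x_\nu\text{ is not }(c,r,K,\gamma)\text{-stationary}\}\le\frac1\sigma+\frac{128\Delta}{cr}.$$

*Proof.* By construction $f(x_{\nu+1})\le f(z_\nu)\le f(x_\nu)$, and Theorem 4.1 shows that each iteration is finite.

(i) Suppose that $f$ is directionally Lipschitz at an accumulation point $x^*$ with $0\notin\partial f(x^*)$. Take $c,r,d$ from Lemma 2.1. For infinitely many $\nu$ we have $\mathcal B(x_{\nu+1},\varepsilon_\nu)\subset\mathcal B(x^*,r)$. For these $\nu$, the final vector $g$ of Algorithm 3 satisfies $c\le-g^Td\le\|g\|\le\delta_\nu$. This contradicts $\delta_\nu\to0$.

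(ii) For fixed $x$, put $\Phi_\nu(x):=\mathbb E[f(x)-f(\mathtt{VS}(x,1/(\nu+1)))]\ge0$. The samples of iteration $\nu$ are independent of $x_\nu$, so
$$\mathbb E\sum_\nu\Phi_\nu(x_\nu)=\mathbb E\sum_\nu\big(f(x_\nu)-f(z_\nu)\big)\le\Delta. \tag{13}$$
Hence $\Phi_\nu(x_\nu)\to0$ almost surely. Fix an outcome with this property.

Suppose that an accumulation point $x^*$ has a $(c,r,K,\gamma)$-descent field, with $\gamma$ as in the statement. Let $\omega$ be the least modulus of $f$ on $\bar{\mathcal B}(x^*,2)$. Then $(\omega,\gamma)$ is admissible. Infinitely many $x_\nu$ lie in $\mathcal B(x^*,r/2)$. Each of them has a $(c,r/2,K,\gamma)$-descent field and satisfies $\omega_{x_\nu}\le\omega$. For large $\nu$, condition (9) holds for these parameters with $\sigma=1/(\nu+1)$. Theorem 3.3 then gives $\Phi_\nu(x_\nu)\ge cr/256$ infinitely often, a contradiction.

(iii) The points that have a $(c,r,K,\gamma)$-descent field form a closed set, by the Arzelà–Ascoli theorem, so the count is measurable. Fewer than $1/\sigma$ indices satisfy $1/(\nu+1)>\sigma$. For any other index at which $x_\nu$ has such a field, Theorem 3.3 gives $\Phi_\nu(x_\nu)\ge cr/128$. Now apply (13). ∎

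**Remark 1.** Part (i) contains [22, Theorem 5.1]. Under the hypotheses of that theorem, $f$ is bounded below and directionally Lipschitz everywhere, and no clipping occurs if $M$ is large. Our proofs use only that the line search ends with one of the outcomes (5) and takes its subgradients in $\mathcal B(x,\varepsilon)$. The two-point search of [22] has these properties.

**Remark 2.** The proofs of (ii) and (iii) use Step 2 only through $f(x_{\nu+1})\le f(z_\nu)$. One may therefore interrupt Step 2 after a prescribed number of evaluations, polynomial in $n$ and $\nu$. Every iteration then has polynomial cost, and Assumption 1 is no longer needed. Statements (ii) and (iii) hold in this form for every continuous function that is bounded below. By Lemma 2.1, the first conclusion of (i) then holds almost surely.

## 6. Applications

We now identify objectives that need not be directionally Lipschitz, but for which Theorem 5.1(ii) still yields Clarke stationarity.

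### 6.1 Composite objectives

Let $h$ be continuous near a point $\bar z$ of a Euclidean space $Z$. Let $W_1,\dots,W_\ell$ be Lipschitz fields near $\bar z$, and let $b_1,\dots,b_\ell\in\mathbb R$. We say that these fields *generate the descent of $h$ at $\bar z$*, with rates $b_k$, if:

- **(G1)** $\xi^TW_k(z)\le b_k$ for all $k$, all $z$ near $\bar z$ and all $\xi\in\hat\partial h(z)$.
- **(G2)** If $t_i\downarrow0$, $w_i\to w$ and $h(\bar z+t_iw_i)\le h(\bar z)-\eta t_i$ for some $\eta>0$, then $w=\sum a_kW_k(\bar z)$ for some $a\ge0$ with $a^Tb<0$.

**Theorem 6.1.** *Let $f=h\circ F$ near $\bar x$, where $F$ is $C^2$ and $W_1,\dots,W_\ell$ generate the descent of $h$ at $\bar z=F(\bar x)$. Assume that*
$$\operatorname{range}DF(\bar x)+\Big\{\sum a_kW_k(\bar z):a\ge0\Big\}=Z. \tag{14}$$
*If $\bar x$ is $1$-stationary, then $0\in\hat\partial f(\bar x)$. In particular, $\bar x$ is Clarke stationary.*

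*Proof.* Suppose that $0\notin\hat\partial f(\bar x)$. Then $f(\bar x+t_id_i)\le f(\bar x)-\eta t_i$ for some $\eta>0$, $t_i\downarrow0$ and $d_i\to d$. By (G2),
$$DF(\bar x)d=\sum a_kW_k(\bar z),\qquad a\ge0,\quad a^Tb<0 .$$
Applying (14) to $-\sum W_k(\bar z)$ gives $d'$ and $a'\ge0$ with $DF(\bar x)d'=\sum(1+a_k')W_k(\bar z)$. After adding a small multiple of this identity, we may assume that all $a_k>0$.

The linear map $L(y)(v,\mu):=DF(y)v-\sum\mu_kW_k(F(y))$ is Lipschitz in $y$, and it is onto at $\bar x$. So the orthogonal projector $\mathrm{Id}-L^T(LL^T)^{-1}L$ onto its kernel is Lipschitz near $\bar x$. Let $(V(y),a(y))$ be the projection of $(d,a)$. For some $c>0$ and all $y$ near $\bar x$,
$$DF(y)V(y)=\sum a_k(y)W_k(F(y)),\qquad a(y)\ge0,\qquad a(y)^Tb\le-c .$$

Compose $h$ with the projection onto a small closed ball around $\bar z$, so that it is bounded and has a modulus on $Z$. Let $\chi\ge0$ be a Lipschitz cutoff, supported in the interior of that ball and equal to $1$ near $\bar z$. Lemma 3.2, case (A), applied to $\chi W_k$ and $b_k\chi$, gives
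$$W_k^T\nabla h_\sigma\le b_k+o(1)\qquad\text{as }\sigma\downarrow0,\text{ uniformly near }\bar z .$$
Along any solution of $\dot y=V(y)$ near $\bar x$, it follows that $\frac d{dt}h_\sigma(F(y(t)))\le-c+o(1)$. Integrate and let $\sigma\downarrow0$ to get $f(y(t))\le f(y(0))-ct$. By (2), a positive multiple of $V$ is a Lipschitz descent field at $\bar x$. This contradicts $1$-stationarity. ∎

As a first example, let $f=f_0+\sum_i|c_i|^p$ with $0<p<1$ and $C^2$ data. Suppose that the gradients of those $c_i$ that vanish at $\bar x$ are linearly independent. Absorb the other terms into $f_0$, and take $F=(f_0,(c_i)_i)$ and $h(z)=z_0+\sum|z_i|^p$.

The constant fields $\pm e_0$, with rates $\pm1$, satisfy (G1). They satisfy (G2) because $t^{p-1}\to\infty$ forces $w$ to be a negative multiple of $e_0$. Linear independence gives (14), so Theorem 6.1 applies. This covers example (4).

### 6.2 Minimization of the spectral abscissa

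For a monic polynomial $p$, let $\Lambda(p)$ be the largest real part of a root. For $j=1,\dots,J$, let $\mathbb F_j\in\{\mathbb R,\mathbb C\}$, and let $p_j$ range over the monic polynomials of degree $m_j$ over $\mathbb F_j$. We identify $(p_1,\dots,p_J)$ with its vector of nonleading coefficients.

In the next proof, the root estimates for (G2) are known [7]. The argument for $p+tp''$ is of a classical type; compare [9].

**Lemma 6.2.** *Let $h(p_1,\dots,p_J)=\max_j\Lambda(p_j)$ and $\bar p_j=(z-\lambda_j)^{m_j}$, where the $\lambda_j\in\mathbb F_j$ have equal real parts. The descent of $h$ at $\bar p$ is generated by the following fields:*

- *$\pm(p_1',\dots,p_J')$, with rates $\mp1$;*
- *for each $j$, the fields $p_j'$, $p_j''$ and, if $\mathbb F_j=\mathbb C$, $\pm\mathrm ip_j'$, acting in the $j$-th component only, with rate $0$.*

*Proof.* All these fields are affine. The curve $p(z+t\mu)=p+t\mu p'+o(t)$ lowers $\Lambda$ by $t\operatorname{Re}\mu$. By (2), this proves (G1) for the first derivative fields.

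If $\operatorname{Re}z>\Lambda(p)$, then $p'(z)/p(z)=\sum_k(z-z_k)^{-1}$ has positive real part, where the $z_k$ are the roots of $p$. Hence $p(z)+\mathrm isp'(z)\ne0$ for real $s$, that is, $\Lambda(p+\mathrm isp')\le\Lambda(p)$. Using this with $s=\sqrt t$ and then with $s=-\sqrt t$ gives
$$\Lambda(p+tp'')\le\Lambda(p)\qquad(t\ge0).$$
This proves (G1) for $p_j''$.

For (G2), fix $j$ and drop it from the notation. Write $w=\sum_{l=1}^mv_l(z-\lambda)^{m-l}$, with $v_2:=0$ if $m=1$. Let $\lambda+\zeta_k$ be the roots of $\bar p+tw_i$, where $t=t_i$. The $l$-th elementary symmetric function of the $\zeta_k$ is $(-1)^ltv_l+o(t)$.

We have $\operatorname{Re}\zeta_k\le-\eta t$ and $\sum\zeta_k=-tv_1+o(t)$. Hence $\operatorname{Re}\zeta_k=O(t)$ and $\operatorname{Re}v_1\ge m\eta$. Moreover,
$$\sum\zeta_k^2=-2tv_2+o(t).$$
The real part of this identity reads $\sum(\operatorname{Im}\zeta_k)^2=2t\operatorname{Re}v_2+o(t)$. So $\operatorname{Re}v_2\ge0$ and $\zeta_k=O(\sqrt t)$. The imaginary part of the left side is then $O(t^{3/2})$, so $\operatorname{Im}v_2=0$. For $l\ge3$ the symmetric functions are $O(t^{3/2})$, so $v_l=0$.

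Thus the $j$-th component of $w$ is $\mu_j\bar p_j'+\theta_j\bar p_j''$, with $\mu_j\in\mathbb F_j$, $\operatorname{Re}\mu_j\ge\eta$ and $\theta_j\ge0$. Consequently $w$ equals $\eta(\bar p_1',\dots,\bar p_J')$ plus a nonnegative combination of fields of rate $0$. ∎

Now let $\mathbb F\in\{\mathbb R,\mathbb C\}$, let $P(x,z)$ be a $C^\infty$ family of monic polynomials of degree $m$ over $\mathbb F$, and let $f(x)=\Lambda(P(x,\cdot))$. Let $\lambda_1,\dots,\lambda_J$ be the distinct *active* roots at $\bar x$, namely those with real part $f(\bar x)$, and let $m_j$ be their multiplicities. If $\mathbb F=\mathbb R$, keep only one root from each conjugate pair. Put $\mathbb F_j=\mathbb R$ if both $\mathbb F$ and $\lambda_j$ are real, and $\mathbb F_j=\mathbb C$ otherwise. Consider the transversality condition
$$x\mapsto\big(\partial_z^kP(x,\lambda_j)\big)_{j\le J,\ 0\le k\le m_j-2}\in\prod_j\mathbb F_j^{m_j-1}\quad\text{has a surjective derivative at }\bar x. \tag{15}$$
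An eigenvalue is *nonderogatory* if it has a single Jordan block. The genericity argument below follows Arnold [1].

**Theorem 6.3.** *(i) If (15) holds and $\bar x$ is $1$-stationary, then $0\in\hat\partial f(\bar x)$.*

*(ii) For almost every polynomial $q$ over $\mathbb F$ of degree less than $m$, the family $P+q$ satisfies (15) at every point.*

*(iii) Let $A:\mathbb R^n\to\mathbb F^{m\times m}$ be $C^\infty$. For almost every $B\in\mathbb F^{m\times m}$, the characteristic polynomial of $A(x)+B$ satisfies (15) at every point whose active eigenvalues are nonderogatory.*

*Proof.* (i) Near $\bar x$, write $P=p_jq_j$, where $p_j$ is monic and collects the roots near $\lambda_j$. Its coefficients are smooth in $x$, since the power sums of these roots are contour integrals. Then $f=h\circ F$, with $F=(p_1,\dots,p_J)$ and $h$ as in Lemma 6.2. At $\bar x$,
$$D_xP\,d\equiv\bar q_j\,D_xp_j\,d\pmod{(z-\lambda_j)^{m_j}},\qquad\bar q_j(\lambda_j)\ne0 .$$
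So (15) says that $DF(\bar x)$ is onto modulo the subspace $\prod_j\mathbb F_j\bar p_j'$. This subspace lies in the cone spanned by the fields of Lemma 6.2. Hence (14) holds, and Theorem 6.1 applies.

(ii), (iii) Let $\pi$ denote the parameter $q$ or $B$, and let $P_\pi$ be the perturbed family. Fix one of the finitely many patterns $(m_j,\mathbb F_j)_{j\le J}$. For $\lambda\in\prod\mathbb F_j$, put
$$\Gamma(x,\lambda,\pi):=\big(\partial_z^kP_\pi(x,\lambda_j)\big)_{j\le J,\ 0\le k\le m_j-1}\in\prod_j\mathbb F_j^{m_j}.$$
Let $\mathcal O$ be the open set on which $D_\pi\Gamma$ is onto. Apply Sard's theorem to the projection of the manifold $\Gamma^{-1}(0)\cap\mathcal O$ onto the parameter space. It shows that, for almost every $\pi$, the derivative $D_{(x,\lambda)}\Gamma$ is onto at all zeros in $\mathcal O$ with that parameter. At a zero, the components with $k\le m_j-2$ have vanishing derivative in $\lambda$. So (15) holds there.

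It remains to check that the points in question belong to $\mathcal O$. For (ii), this is Hermite interpolation. For (iii), the matrix is similar over $\mathbb F$ to a block diagonal matrix. One block is the companion matrix of $\prod(z-\lambda_j)^{m_j}$, with conjugate factors included when $\mathbb F=\mathbb R$. The other block has none of the $\lambda_j$ as an eigenvalue. Varying the companion coefficients and using Hermite interpolation again shows that $D_B\Gamma$ is onto. ∎

Theorems 5.1(ii) and 6.3 together give the following result.

**Corollary 6.4.** *Let $A$ be a $C^\infty$ matrix family. For almost every $B$, the following holds if the spectral abscissa $f$ of $A(x)+B$ is bounded below. Run Algorithm 4, in the form of Remark 2 if Assumption 1 fails. Almost surely, every accumulation point whose active eigenvalues are nonderogatory is Clarke stationary, whatever their multiplicities. The analogous statement for the root abscissa of $P+q$ holds at all accumulation points.*

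If $A$ is polynomial in $x$, then $f$ is semialgebraic and Assumption 1 holds. The abscissa is locally $1/m$-Hölder. So, when the initial level set is bounded, Theorems 4.2 and 5.1(iii) apply with $\alpha=1/m$ and $\gamma=1$.

## 7. Conclusion

The convergence theorem of [22] does not need Lipschitz continuity. Clipping extends it to directionally Lipschitz points. The valley step excludes Lipschitz descent fields for all continuous objectives, and this gives Clarke stationarity for the spectral abscissa at generic Jordan blocks of any size. For Hölder data, $\alpha+\gamma=1$ is the exact boundary between polynomial and exponential cost.

For a general continuous function, our conclusion is $1$-stationarity. We have shown it to be equivalent to Clarke stationarity only at the points covered by Lemma 2.1 and Theorem 6.1, and derogatory eigenvalues are not treated. The exponents in Theorem 4.2 have not been optimized, and the method has not been tested numerically.

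## Appendix A. Semialgebraic functions satisfy Assumption 1

We use the projection argument of [3]. Let $f$ be continuous and semialgebraic. The case $d=0$ is trivial, so let $d\ne0$ and $\phi(t)=f(z+td)$. For small $t>0$, the function $\phi$ is $C^1$ with monotone derivative. Hence $\phi'(t)$ and $(\phi(t)-\phi(0))/t$ have the same limit in $[-\infty,\infty]$ as $t\downarrow0$.

The set $\operatorname{epi}f$ has a finite Whitney stratification in which the curve $\{(z+td,\phi(t)):t>0\}$ is a union of strata [13]. A regular normal to $\operatorname{epi}f$ is orthogonal to the stratum through its base point. By Whitney's condition (a), the same is true of limiting normals, and therefore of Clarke normals.

For small $t>0$, the stratum through $(z+td,\phi(t))$ is an arc with tangent $(d,\phi'(t))$. It follows that $\xi^Td=\phi'(t)$ for all $\xi\in\partial f(z+td)$, and $\xi^Td=0$ for all $\xi\in\partial^\infty f(z+td)$. These identities give both parts of Assumption 1.
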